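# Computation of Well-Conditioned Polyadic Decompositions Beyond Kruskal's Bound by Means of Kronecker Products of Matrix Slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A third-order tensor with $R$ rank-1 terms can be decomposed by simultaneous matrix diagonalization when two factor matrices have independent columns and the third has no collinear columns. If only every $k$ columns of each factor matrix are known to be independent, Kruskal's condition allows $R\le 3k/2-1$. We show that $R\le ck^{7/6}$ terms can be recovered in randomized polynomial time if every $k$ columns have singular values between $1/\tau$ and $\tau$. Here $\tau$ is arbitrary but fixed, and both $c$ and the exponent of the running time depend on it. The factors need not be random, generic, or nearly orthogonal. From exact data each term is found with error $O(R/k^{3/2})$, which is optimal for this class. Noise whose matrix unfoldings have small constant spectral norm is tolerated. If in addition the condition number of the decomposition is at most $ck^{1/4}$, exact data yield the terms to any precision.

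**Key words.** multilinear algebra, higher-order tensor, canonical decomposition, Kruskal rank, restricted isometry, perturbation analysis

**AMS subject classifications.** 15A18, 15A69, 68W20

## 1. Introduction

In many problems of signal processing and data analysis, a three-way array is the sum of simple contributions that one would like to separate. The simplest contribution is a *rank-1 tensor* $a\circ b\circ c$, with entries $a_ib_jc_l$. Sums of rank-1 tensors, unlike sums of rank-1 matrices, often determine their terms, even when the terms outnumber the dimensions of the array. Computing the terms is then the main difficulty.

De Lathauwer, De Moor, and Vandewalle [8] reduced this computation to a simultaneous generalized Schur decomposition of matrix slices, and they analyzed the effect of noise to first order. Their reduction requires the $R$ vectors to be linearly independent in two of the three modes. A natural weakening is to require independence of any $k$ of the vectors. The largest such $k$ is called the *Kruskal rank*. Sivan [19] recently gave a polynomial-time algorithm for the whole range of Kruskal's uniqueness theorem. With Kruskal rank $k$ in each mode, this range is $R\le 3k/2-1$.

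In this paper we show that a two-sided quantitative form of $k$-wise independence allows $R$ to grow faster than any multiple of $k$, or of the dimensions.

Section 2 reviews earlier work and states the assumptions, the main theorem, and the algorithm. Section 3 collects properties of matrix slices. Section 4 obtains a rough estimate of each term from Kronecker products of slices. Section 5 sharpens these estimates and eliminates false ones. Section 6 treats uniqueness and convergence to the exact terms.

The contributions are as follows. Throughout, the singular values of any $k$ columns of a factor matrix are assumed to lie in a fixed interval $[1/\tau,\tau]$.

- We recover up to $ck^{7/6}$ terms in polynomial time, for every such choice of factor matrices. To our knowledge, earlier polynomial-time guarantees for superlinearly many terms of an $(I\times I\times I)$-tensor concern random factors.
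- We give a nonasymptotic error bound whose constants do not depend on the dimensions. We prove that no method has a better order of accuracy on this class.
- Under an additional bound on the condition number, we obtain an error proportional to the condition number times the noise.

Vectors are written in lower case, matrices as capitals, and tensors as calligraphic letters. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\sigma_i$ the $i$th largest singular value. The Kronecker and Khatri–Rao products are $\otimes$ and $\odot$, the semidefinite order is $\preceq$, and $e_r$ is a canonical unit vector. We write $f\lesssim g$ or $f=O(g)$ for a bound with a constant that depends only on $\tau$. For matrix remainders, $O(\cdot)$ refers to the spectral norm.

## 2. The canonical decomposition

**Definition 2.1.** *A polyadic decomposition of $\mathcal A\in\mathbb R^{I_1\times I_2\times I_3}$ is an expression*

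$$
\mathcal A=\sum_{r=1}^R\mathcal A_r,\qquad \mathcal A_r=a_r\circ b_r\circ c_r. \tag{2.1}
$$

*Its factor matrices are $A=[a_1\cdots a_R]$, $B=[b_1\cdots b_R]$, and $C=[c_1\cdots c_R]$. It is canonical if $R$ is minimal.*

We set $I=\max_n I_n$. The *condition number* $\kappa$ of (2.1), studied in [5], is the least number in $[1,\infty]$ such that

$$
\Big(\sum_r\|\mathcal D_r\|^2\Big)^{1/2}\le\kappa\,\Big\|\sum_r\mathcal D_r\Big\|
$$

for all tensors of the form

$$
\mathcal D_r=a_r'\circ b_r\circ c_r+a_r\circ b_r'\circ c_r+a_r\circ b_r\circ c_r'. \tag{2.2}
$$

If $A$ and $B$ have full column rank and $C$ has no collinear columns, (2.1) follows from an eigenvalue decomposition [15] or from the simultaneous decompositions of [8]. Kruskal [14] proved uniqueness when the three Kruskal ranks sum to at least $2R+2$, and Lovitz and Petrov [16] generalized his condition. The algorithms of [10, 3] work under Kruskal's condition but can take exponential time. Sivan's algorithm [19] takes polynomial time, for exact data, under the Lovitz–Petrov condition. All these conditions imply $R\le 3I/2-1$. Bhaskara, Charikar, and Vijayaraghavan [4] proved a robust form of Kruskal's theorem and gave an algorithm that is exponential in $R$.

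For generic $(I\times I\times I)$-tensors, Koiran [12] reached $R\le4I/3$ in polynomial time. Kothari, Moitra, and Wein [13] reached $R\le(2-\delta)I$ for every fixed $\delta>0$. Anandkumar, Ge, and Janzamin [1] handle any constant ratio $R/I$, under conditions that include near orthogonality of every pair of columns. For independent random components, polynomial-time algorithms reach $I^{4/3}$ [11] and $I^{3/2}$ [17, 9], up to logarithmic factors.

Our assumptions involve real numbers $\tau,\rho\ge1$ and an integer $k\le R$. For each $U\in\{A,B,C\}$ we assume that

**(i)** $\tau^{-1}\|w\|\le\|Uw\|\le\tau\|w\|$ for every $w$ with at most $k$ nonzero entries,

**(ii)** $\|U\|_2\le\tau\sqrt\rho$.

Condition (i) is a restricted isometry property in which $\tau$ need not be close to 1. It forces the norms of the terms to lie in $[\tau^{-3},\tau^3]$. The parameter $\rho$ measures redundancy. Splitting the columns into groups of at most $k$ shows that (i) implies (ii) with $\rho=\lceil R/k\rceil$. We also have

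$$
k\le\min_nI_n,\qquad R\le\tau^4\rho\min_nI_n, \tag{2.3}
$$

the second inequality by comparing the Frobenius and spectral norms of $U$.

The observed tensor is $\mathcal T=\mathcal A+\mathcal E$. We assume that the three matrix unfoldings of $\mathcal E$ have spectral norm at most $\nu$, and we put

$$
\epsilon=\frac{\rho}{\sqrt k}+\nu .
$$

Cost is measured in real arithmetic with Gaussian sampling. Singular value decompositions are counted as polynomial-time operations.

**Theorem 2.2.** *For every $\tau\ge1$ there is a constant $C_0$ with the following property. Suppose that* (i) *and* (ii) *hold and that*

$$
k\ge C_0\rho^6,\qquad \nu\le1/C_0. \tag{2.4}
$$

*Then, with probability at least $1-e^{-I}$ over its own random choices, Algorithm 1 behaves as follows.*

(a) *Steps 1–4 take time $I^{O(1)}$ and return exactly $R$ rank-1 tensors $\hat{\mathcal A}_r$. After reordering,*

$$
\max_r\|\hat{\mathcal A}_r-\mathcal A_r\|\lesssim\epsilon .
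$$

(b) *If also $\kappa\sqrt\rho\,\epsilon\le1/C_0$, then for any $\beta\in(0,1)$ step 5 takes time polynomial in $I$ and $\log(1/\beta)$, and its output satisfies*

$$
\Big(\sum_r\|\hat{\mathcal A}_r-\mathcal A_r\|^2\Big)^{1/2}\lesssim\kappa\|\mathcal E\|+\beta .
$$

The exponent of the running time depends on $\tau$, but not on $\rho$. For bounded redundancy, a constant $k$ suffices in (2.4). Taking instead $\rho=\lceil R/k\rceil\le2R/k$ gives a statement that involves (i) only.

**Corollary 2.3.** *For every $\tau\ge1$ there is $c>0$ such that the following holds. If* (i) *is satisfied and $k\le R\le ck^{7/6}$, all terms can be computed from $\mathcal A$ in randomized polynomial time with error $O(R/k^{3/2})$. If also $\kappa\le ck^{1/4}$, they can be computed to any precision $\beta$, in time polynomial in $I$ and $\log(1/\beta)$.*

> **Algorithm 1**
>
> In: $\mathcal T$, $\tau$, $\rho$, $k$, $\nu$ (and $\beta$). Out: estimates of the rank-1 terms.
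>
> 1. Compute the projectors $P_L$ and $P_R$ (section 4).
> 2. Repeat $I^{O(1)}$ times: draw a trial pair $(b,c)$ (section 4), improve it by iterating (5.1), and keep the resulting vector $x$ if it passes the test (5.2).
> 3. Repeat steps 1–2 with the first two modes exchanged, obtaining vectors $y$.
> 4. Match the vectors $x$ and $y$ and form the terms (5.3).
> 5. (For part (b).) Apply the projected Newton iteration (6.2).

*Example 1.* The assumptions can be met with $R/I\to\infty$. Draw all columns independently and uniformly from the unit sphere of $\mathbb R^I$, with $I\le R\le cI^{7/6}/(\log I)^{1/6}$ and $c$ small. By standard estimates [21], with probability tending to 1, conditions (i) and (ii) hold with $\tau=2$, $k$ of order $I/\log I$, and $\rho$ of order $R/I$. Thus (2.4) holds for exact data.

To bound $\kappa$, take $b_r'\perp b_r$ and $c_r'\perp c_r$ in (2.2), and split $\sum_r\mathcal D_r$ into its three sums. The Gram matrix $\Gamma$ of each pairwise Khatri–Rao product satisfies

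$$
\mathbb E\operatorname{tr}(\Gamma-\mathrm{Id})^4\le R^4/I^6+2R^3/I^4+9R^2/I^4\to0.
$$

The three sums therefore have norms $(1+o(1))$ times $\|A'\|$, $\|B'\|$, and $\|C'\|$. The inner product of the first two is at most

$$
\max_{r\ne s}|c_r^Tc_s|\,\|A\|_2\|B\|_2\|A'\|\|B'\|=o(1)\|A'\|\|B'\|
$$

in absolute value, and similarly for the other pairs. Hence $\kappa\le2$ with probability tending to 1.

Randomness serves here only to show existence. Multiplying each factor on the left by any matrix with bounded norm and bounded inverse keeps $\tau$ and $\kappa$ bounded. Conditions (i) and (ii) also permit strongly correlated columns: replacing each $a_{2j}$ by $0.99a_{2j-1}+0.1a_{2j}$ halves $k$ and changes $\tau$ by a constant factor.

*Remark 2.* Theorem 2.2 does not contain the algebraic results above, which allow arbitrarily ill-conditioned factors. For random factors, [17, 9] allow more terms. We also do not prove that every decomposition in our class is canonical. Almost every one is: for $I_1\le I_2\le I_3$ and large $C_0$, (2.3) and (2.4) give $R\le I_1I_2/16$, and in this range a generic decomposition is canonical and unique [7].

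From now on (i), (ii), and (2.4) are assumed, except in Theorem 6.1. The constant $C_0\ge1$ is chosen last, and implied constants do not depend on it. Thus $\epsilon$ and $\rho^3/\sqrt k$ may be taken smaller than any prescribed positive function of $\tau$.

## 3. Matrix slices

Contracting $\mathcal T$ with a vector in one mode gives the *slices*

$$
V_1(x)\in\mathbb R^{I_2\times I_3},\qquad V_2(y)\in\mathbb R^{I_1\times I_3},\qquad V_3(z)\in\mathbb R^{I_1\times I_2}.
$$

As in [8], our starting point is that they share their factors:

$$
V_1(x)=B\operatorname{diag}(A^Tx)\,C^T+E(x),\qquad \|E(x)\|\le\nu\|x\|. \tag{3.1}
$$

We call a matrix $N$ *flat* if $\|N\|_2\lesssim\rho/\sqrt k$ and $\|N\|\lesssim\rho$. A flat matrix satisfies

$$
\|NN^T\|\lesssim\rho^2/\sqrt k. \tag{3.2}
$$

If $\|h\|_\infty\lesssim k^{-1/2}$ and $\|h\|\lesssim\sqrt\rho$, then $B\operatorname{diag}(h)C^T$ is flat. Indeed, its spectral norm is at most $\|B\|_2\|C\|_2\|h\|_\infty$, and its Frobenius norm is at most $\tau\|B\|_2\|h\|$.

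The next two lemmas are stated for the first mode and hold in all three.

**Lemma 3.1.** *Let $\|x\|\lesssim1$ and $h=A^Tx$. Then $V_1(x)$ is the sum of a flat matrix and a matrix of Frobenius norm $O(1)$. Moreover, for every $r$,*

$$
\|V_1(x)-h_rb_rc_r^T\|_2\lesssim\max_{s\ne r}|h_s|+\epsilon. \tag{3.3}
$$

*Proof.* By (i), any $k$ entries of $h$ have Euclidean norm at most $\tau\|x\|$. Write $h=h'+h''$, where $h'$ retains the $k$ entries of largest modulus. Then $\|h'\|\lesssim1$, $\|h''\|_\infty\lesssim k^{-1/2}$, and $\|h''\|\lesssim\sqrt\rho$. So $h''$ contributes a flat matrix to (3.1). The contribution of $h'$ has Frobenius norm at most $\tau^2\|h'\|$ and spectral norm at most $\tau^2\|h'\|_\infty$. This proves the first claim. Setting the $r$th entries of $h'$ and $h''$ to zero gives (3.3). □

The columns of $A$ need not have a dual basis, but they have an approximate one.

**Lemma 3.2.** *For every $r$ there is a vector $x_r$ with*

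$$
\|x_r\|\le\tau,\qquad \|A^Tx_r-e_r\|_\infty\le\tau^2/\sqrt k .
$$

*The matrix $V_1(x_r)-b_rc_r^T$ is the sum of a flat matrix and a matrix of Frobenius norm $O(\nu)$. In particular, $V_1(x_r)=b_rc_r^T+O(\epsilon)$.*

*Proof.* We use the sorting argument familiar from compressed sensing [6]. Split $w\in\mathbb R^R$ into blocks $w^{(0)},w^{(1)},\ldots$ of $k$ entries, in order of decreasing modulus. Then $\|w^{(j+1)}\|\le\|w^{(j)}\|_1/\sqrt k$, so

$$
w_r\le\|w^{(0)}\|\le\tau\|Aw\|+\tau^2\sum_{j\ge1}\|w^{(j)}\|\le\tau\|Aw\|+\frac{\tau^2}{\sqrt k}\|w\|_1 .
$$

The right-hand side is the support function of the compact convex set

$$
\{A^Tx+d:\ \|x\|\le\tau,\ \|d\|_\infty\le\tau^2/\sqrt k\}.
$$

This set therefore contains $e_r$. The remaining claims follow from (3.1) and $\|A^Tx_r-e_r\|\lesssim\sqrt\rho$. □

Let $y_r$ and $z_r$ be the corresponding vectors for $B$ and $C$. These vectors occur only in the analysis. Since $y_r^TV_1(x)z_s=x^TV_2(y_r)z_s$, Lemma 3.2 gives

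$$
y_r^TV_1(x)z_s=(a_r^Tx)\,\delta_{rs}+O(\epsilon)\qquad\text{for }\|x\|\lesssim1. \tag{3.4}
$$

## 4. Kronecker products of matrix slices

One may look for a term among the singular vectors of a random slice [1], but the known bounds on the number of trials are polynomial only for bounded redundancy. For random tensors this is overcome by passing to Kronecker products of slices [11, 17]. We follow that idea, and we truncate large eigenvalues in the spirit of Schramm and Steurer [18]. The new ingredient is Lemma 4.2. It shows, without any randomness in the factors, that the truncation hardly moves any vector of the form $u\otimes v$.

Factoring $P_j\otimes Q_j=(P_j\otimes\mathrm{Id})(\mathrm{Id}\otimes Q_j)$ gives the standard inequality

$$
\Big\|\sum_jP_j\otimes Q_j\Big\|_2^2\le\Big\|\sum_jP_jP_j^T\Big\|_2\,\Big\|\sum_jQ_j^TQ_j\Big\|_2. \tag{4.1}
$$

For distinct modes $m,n$, define the linear map $\Phi_{nm}:\mathbb R^{I_m\times I_m}\to\mathbb R^{I_n\times I_n}$ by $\Phi_{nm}(uv^T)=V(u)V(v)^T$. Here $V(u)$ is $V_m(u)$, transposed if necessary so that its rows belong to mode $n$. For instance, with $S_l=V_3(e_l)$,

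$$
\Phi_{12}(G)=\sum_lS_lGS_l^T,\qquad (\Phi_{31}(W))_{ll'}=\operatorname{tr}(S_l^TWS_{l'}). \tag{4.2}
$$

These maps preserve the semidefinite order. We will use repeatedly that $0\preceq X\preceq Y$ implies $\|X\|\le\|Y\|$.

**Lemma 4.1.** *Let $N=N'+N''$ have $I_m$ rows, with $N''$ flat. Then*

$$
\|\Phi_{nm}(NN^T)\|\lesssim\|N'\|^2+\rho^3/\sqrt k .
$$

*Proof.* By symmetry we may take $\Phi=\Phi_{12}$. We establish two bounds for $W\succeq0$.

First, Lemma 3.1 and (3.2) show that every slice $V$ obtained from a unit vector satisfies

$$
\|VV^T\|\lesssim1+\rho^2/\sqrt k\lesssim1. \tag{4.3}
$$

The eigenvalue decomposition of $W$ then gives

$$
\|\Phi(W)\|\lesssim\operatorname{tr}W. \tag{4.4}
$$

Second, we claim that

$$
\|\Phi(W)\|\lesssim\rho\|W\|. \tag{4.5}
$$

Let $\Phi^{\mathcal A}$ and $\Phi^{\mathcal E}$ be the maps built from $\mathcal A$ and $\mathcal E$ in place of $\mathcal T$. Then $\Phi(W)\preceq2\Phi^{\mathcal A}(W)+2\Phi^{\mathcal E}(W)$, and (4.1) gives $\|\Phi^{\mathcal E}(W)\|\le\nu^2\|W\|$. For symmetric $Z$ with $\|Z\|=1$,

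$$
\langle Z,\Phi^{\mathcal A}(W)\rangle=\sum_{r,s}(c_r^Tc_s)(b_r^TWb_s)(a_r^TZa_s).
$$

For each $r$, consider the $k$ indices $s$ with the largest $|c_r^Tc_s|$. By (i) and the Cauchy–Schwarz inequality, they contribute $O(\|Wb_r\|\|Za_r\|)$. The sum over $r$ is $O(\|WB\|\|ZA\|)=O(\rho\|W\|)$. For all other pairs, $|c_r^Tc_s|\le\tau^2/\sqrt k$, so their total contribution is

$$
O\big(k^{-1/2}\|B^TWB\|\|A^TZA\|\big)=O\big(\rho^2k^{-1/2}\|W\|\big).
$$

This proves (4.5).

Finally, $NN^T\preceq2N'N'^T+2N''N''^T$. Apply (4.4) to the first summand, and (4.5) with (3.2) to the second. □

Define linear maps $K$ and $M$, with values in $\mathbb R^{I_2^2\times I_3^2}$, by

$$
K(uv^T)=V_1(u)\otimes V_1(v),\qquad M(G)=K(\Phi_{12}(G)).
$$

Let $G\in\mathbb R^{I_2\times I_2}$ have independent standard Gaussian entries, and put

$$
\Sigma_L=\mathbb E\,M(G)M(G)^T,\qquad \Sigma_R=\mathbb E\,M(G)^TM(G).
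$$

Both matrices can be computed in polynomial time by summing over $G=e_ie_j^T$.

**Lemma 4.2.** *For all unit vectors $u,v$ of the appropriate size,*

$$
(u\otimes v)^T\Sigma_L(u\otimes v)\lesssim1,\qquad (u\otimes v)^T\Sigma_R(u\otimes v)\lesssim1.
$$

*Proof.* Put $N_u=V_2(u)$ and $N_v=V_2(v)$. The vector $M(G)^T(u\otimes v)$ lists the entries of $\sum_lN_u^TS_lGS_l^TN_v$. We have

$$
\mathbb E\langle PGQ^T,P'GQ'^T\rangle=\langle P,P'\rangle\langle Q,Q'\rangle .
$$

By (4.2), the expected squared norm of that vector is therefore

$$
\sum_{l,l'}\operatorname{tr}(S_l^TN_uN_u^TS_{l'})\operatorname{tr}(S_l^TN_vN_v^TS_{l'})
=\big\langle\Phi_{31}(N_uN_u^T),\Phi_{31}(N_vN_v^T)\big\rangle .
$$

This is $O(1)$ by Lemmas 3.1 and 4.1. For $\Sigma_R$, use $V_3$ in place of $V_2$ in the definition of $N_u$ and $N_v$. □

Let $\theta\ge1$ be a constant, to be chosen below. Let $P_L$ and $P_R$ be the spectral projectors of $\Sigma_L$ and $\Sigma_R$ for the interval $[0,\theta^2]$. Since $\mathrm{Id}-P_L\preceq\Sigma_L/\theta^2$, and likewise on the right, Lemma 4.2 gives

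$$
\|(\mathrm{Id}-P_L)(u\otimes v)\|\lesssim1/\theta,\qquad \|(\mathrm{Id}-P_R)(u\otimes v)\|\lesssim1/\theta \tag{4.6}
$$

for unit vectors $u,v$.

A *trial* proceeds as follows. Draw $G$ and form

$$
F=t^{-1}P_LM(G)P_R,\qquad t=\theta^2\sqrt{\log I}.
$$

Take the left and right singular subspaces of $F$ that belong to singular values above $\theta^{-1/2}$, and discard the trial if they are zero. From each subspace draw independently a uniformly distributed unit vector and reshape it into a square matrix. Return the dominant left singular vectors $b\in\mathbb R^{I_2}$ and $c\in\mathbb R^{I_3}$ of these two matrices.

We say that $(b,c)$ is *$\eta$-close to term $r$* if, up to signs, $b$ and $c$ are within distance $\eta$ of $\bar b_r=b_r/\|b_r\|$ and $\bar c_r=c_r/\|c_r\|$.

**Theorem 4.3.** *Let $0<\eta<1$. There are constants $\theta$ and $C'$, depending only on $\tau$ and $\eta$, such that the following holds when $C_0$ is large enough in terms of $\tau$ and $\eta$. For each $r$, a trial is $\eta$-close to term $r$ with probability at least $I^{-C'}$.*

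*Proof.* Implied constants in this proof are independent of $\theta$. We take $C_0$ so large that $(\rho^3/\sqrt k)^{1/2}+\nu\le1/\theta$. Then also $\epsilon\le1/\theta$.

*A favorable event.* For a $(d_1\times d_2)$ Gaussian series $X=\sum_ig_iX_i$, Tropp's inequality [20] states that

$$
\Pr(\|X\|_2\ge s)\le(d_1+d_2)e^{-s^2/(2\sigma^2)},\qquad \sigma^2=\max\{\|\mathbb EXX^T\|_2,\|\mathbb EX^TX\|_2\}.
$$

For $X=P_LM(G)P_R$ we have $\sigma\le\theta$. Hence the symmetric set

$$
\Omega=\{G:\ \|P_LM(G)P_R\|_2\le3\theta\sqrt{\log I}\}
$$

has Gaussian measure $\gamma(\Omega)\ge1/2$. By symmetry, every translate satisfies

$$
\gamma(\Omega+H)=e^{-\|H\|^2/2}\int_\Omega\cosh\langle G,H\rangle\,d\gamma(G)\ge\tfrac12e^{-\|H\|^2/2}.
$$

Take $H=t\,y_ry_r^T$. With probability at least $\frac12I^{-\tau^4\theta^4/2}$ we obtain

$$
\|F-P_LM(y_ry_r^T)P_R\|_2\le3/\theta. \tag{4.7}
$$

*The matrix $F$ on this event.* Write $N=V_2(y_r)=N_0+N_1$ with $N_0=a_rc_r^T$. Then $M(y_ry_r^T)=K(NN^T)$. For matrices $X,Y$ of equal size with $I_1$ rows, applying (4.1) to their columns gives

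$$
\|K(XY^T)\|_2^2\le\|\Phi_{21}(XX^T)\|_2\,\|\Phi_{31}(YY^T)\|_2 .
$$

By Lemmas 3.2 and 4.1, for $n=2,3$ we have $\|\Phi_{n1}(N_1N_1^T)\|\lesssim\theta^{-2}$. The same quantities for $N$ and $N_0$ are $O(1)$. Since $NN^T-N_0N_0^T=N_1N^T+N_0N_1^T$, it follows that

$$
K(NN^T)=K(N_0N_0^T)+O(1/\theta).
$$

Thus, with $V=V_1(a_r)$, the event (4.7) implies

$$
F=\|c_r\|^2P_L(V\otimes V)P_R+O(1/\theta). \tag{4.8}
$$

*The singular subspaces.* By (4.3), the fourth powers of the singular values of $V\otimes V$ sum to $\|VV^T\|^4\lesssim1$. For large $\theta$, (4.8) and Weyl's inequality show that $F$ has $O(\theta^2)$ singular values above $\theta^{-1/2}$.

By Lemma 3.2, $Vz_r=V_3(z_r)^Ta_r=\|a_r\|^2b_r+O(\epsilon)$. Combining this with (4.6) and (4.8) gives

$$
F(z_r\otimes z_r)=\|c_r\|^2\|a_r\|^4\,b_r\otimes b_r+O(1/\theta).
$$

The component of the left-hand side outside the retained left subspace has norm at most $\tau^2\theta^{-1/2}$. So this subspace contains a unit vector within $O(\theta^{-1/2})$ of $\bar b_r\otimes\bar b_r$. Applying $F^T$ to $y_r\otimes y_r$ gives the same conclusion for the right subspace and $\bar c_r\otimes\bar c_r$.

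Both subspaces have dimension $O(\theta^2)$. The two random unit vectors therefore fall within $\theta^{-1/2}$ of these particular vectors with a probability bounded below in terms of $\tau$ and $\theta$. The reshaped matrices are then $\bar b_r\bar b_r^T+O(\theta^{-1/2})$ and $\bar c_r\bar c_r^T+O(\theta^{-1/2})$, so $(b,c)$ is $O(\theta^{-1/2})$-close to term $r$. It remains to take $\theta$ large. □

## 5. Estimation of the rank-1 terms

Most trials may be useless, and the successful ones have only constant accuracy. We deal with both difficulties by searching for slices of nearly rank 1. Given unit vectors $b,c$, put $Q_b=\mathrm{Id}-bb^T$ and $Q_c=\mathrm{Id}-cc^T$, and consider the convex problem

$$
\min_x\|Q_bV_1(x)Q_c\|_2\quad\text{subject to}\quad b^TV_1(x)c=1,\quad\|x\|\le2\tau^3. \tag{5.1}
$$

If it is infeasible, the trial is discarded. Otherwise we compute a feasible $x$ whose objective value is within $\epsilon$ of the minimum. This takes $O(\epsilon^{-2})=O(k)$ projected subgradient steps. We then replace $(b,c)$ by the dominant singular vectors of $V_1(x)$.

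**Lemma 5.1.** *There is $\eta_0>0$, depending only on $\tau$, with the following property. If $(b,c)$ is $\eta$-close to term $r$ and $\eta\le\eta_0$, then* (5.1) *is feasible, $\sigma_2(V_1(x))\lesssim\eta^2+\epsilon$, and the new pair is $O(\eta^2+\epsilon)$-close to term $r$.*

*Proof.* By Lemma 3.2, $|b^TV_1(x_r)c|\ge\tau^{-2}-O(\eta+\epsilon)\ge\tau^{-2}/2$. A multiple of $x_r$ is therefore feasible. Since $Q_bb_r$ and $Q_cc_r$ are $O(\eta)$, its objective value is $O(\eta^2+\epsilon)$. The same bound holds for the computed $x$.

Put $h=A^Tx$, $\mu=\max_{s\ne r}|h_s|$, and $N=V_1(x)-h_rb_rc_r^T$. Then

$$
\|Q_bNQ_c\|_2\lesssim\eta^2+\epsilon,\qquad \|N\|_2\lesssim\mu+\epsilon,
$$

where the second bound is (3.3). For $s\ne r$, (3.4) gives $y_s^TNz_s=h_s+O(\epsilon)$. Moreover, $y_s=Q_by_s+O(\eta+\epsilon)$ and $z_s=Q_cz_s+O(\eta+\epsilon)$. Hence

$$
\mu\lesssim\eta^2+\epsilon+(\eta+\epsilon)(\mu+\epsilon).
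$$

For small $\eta_0$ and $\epsilon$, the term containing $\mu$ can be absorbed on the left. This yields $\|N\|_2\lesssim\eta^2+\epsilon$. Since $\sigma_1(V_1(x))\ge1$ by feasibility, both conclusions follow. □

Decrease $\eta_0$ so that a step turns an error $\eta\le\eta_0$ into at most $\eta/2+O(\epsilon)$, which is at most $\eta_0$ for large $C_0$. We perform $\lceil\log_2k\rceil+1$ steps. If the initial pair is $\eta_0$-close to term $r$, the final pair is $O(\epsilon)$-close to it, and the final $x$ satisfies

$$
\|x\|\le2\tau^3,\qquad \sigma_1(V_1(x))\ge1,\qquad \sigma_2(V_1(x))\le C_1\epsilon, \tag{5.2}
$$

with $C_1$ depending only on $\tau$. We keep exactly the vectors that pass (5.2). The next lemma shows that this test admits no false terms.

**Lemma 5.2.** *If $x$ satisfies* (5.2) *and $h=A^Tx$, there is a unique index $r$, called the label of $x$, such that*

$$
1\lesssim|h_r|\lesssim1,\qquad \max_{s\ne r}|h_s|\lesssim\epsilon,\qquad V_1(x)=h_rb_rc_r^T+O(\epsilon).
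$$

*Proof.* Let $r$ maximize $|h_r|$, and let $s\ne r$. By (3.4),

$$
[y_r\ y_s]^TV_1(x)[z_r\ z_s]=\operatorname{diag}(h_r,h_s)+O(\epsilon).
$$

The second singular value of the left-hand side is $O(\epsilon)$, so $|h_s|\lesssim\epsilon$. The other claims follow from (3.3) and $\sigma_1(V_1(x))\ge1$. □

*Proof of Theorem 2.2(a).* Apply Theorem 4.3 with $\eta=\eta_0$, and make $\lceil I^{C'+2}\rceil$ trials. A trial that is $\eta_0$-close to term $r$ yields a vector that passes (5.2). Its label is $r$, because by (i) distinct columns of $B$ make an angle bounded away from zero. The probability that label $r$ is missed is thus at most $e^{-I^2}$.

Exchanging the first two modes gives vectors $y$ with the analogous properties. By (2.3), both lists contain all labels, except with probability at most $2Re^{-I^2}\le e^{-I}$.

Take $x$ and $y$ from the two lists, let $r$ be the label of $x$, and put $f=a_r^Tx$ and $g=b_r^Ty$. Then

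$$
w=V_1(x)^Ty=fg\,c_r+O(\epsilon).
$$

So $\|w\|\gtrsim1$ if the labels agree, and $\|w\|\lesssim\epsilon$ otherwise. Join $x$ and $y$ when $\|w\|\ge\sqrt\epsilon$. The resulting bipartite graph has exactly one connected component for each label. Choose one edge in each component and return

$$
\hat{\mathcal A}_r=\|w\|^{-4}\,\big(V_2(y)w\big)\circ\big(V_1(x)w\big)\circ w. \tag{5.3}
$$

Up to errors $O(\epsilon)$, the three vectors are $fg^2\|c_r\|^2a_r$, $f^2g\|c_r\|^2b_r$, and $fg\,c_r$, while $\|w\|^4=(fg)^4\|c_r\|^4$. Hence $\|\hat{\mathcal A}_r-\mathcal A_r\|\lesssim\epsilon$. Every step has polynomial cost. □

## 6. Uniqueness and perturbation analysis

### 6.1. Limits of uniqueness

The error bound in Theorem 2.2(a) does not vanish with the noise. This cannot be avoided under (i) and (ii).

**Theorem 6.1.** *There are absolute constants $\tau$ and $\rho_0$ with the following property. For all integers $\rho\ge\rho_0$ and $k\ge\rho^2$, some tensor has two decompositions with $R=\rho k+1$ terms, both satisfying* (i) *and* (ii), *such that one term of the first is at distance at least $\rho/\sqrt k$ from every term of the second.*

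*Proof.* Put $n=\rho k$ and $m=\lfloor n/3\rfloor$, and let $\mathbf 1\in\mathbb R^n$ be the all-ones vector. Choose $2m$ orthonormal vectors uniformly at random in $\mathbf 1^\perp$ and multiply them by $\sqrt{n/m}$. Use them as the rows of two $(m\times n)$ matrices $B_0$ and $D_0$.

For fixed $w\in\mathbf 1^\perp$, both $\|B_0w\|$ and $\|D_0w\|$ are within ten percent of $\|w\|$, except with probability exponentially small in $n$. The usual net argument [2] extends this, with constant distortion, to the orthogonal projections onto $\mathbf 1^\perp$ of all $\binom nk$ coordinate subspaces of dimension $k$, provided $n/k\ge\rho_0$. This projection retains at least a fraction $1-1/\rho$ of the squared norm of a vector with $k$ nonzero entries. We can therefore fix $B_0$ and $D_0$ that satisfy (i) with an absolute constant. Put

$$
B=\begin{pmatrix}1&\mathbf 1^T/\sqrt k\\0&B_0\end{pmatrix},\qquad
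C=\begin{pmatrix}1&\mathbf 1^T/\sqrt k\\0&D_0\end{pmatrix},\qquad
A_\alpha=\begin{pmatrix}\mathrm{Id}_{n+1}\\ \alpha v^T\end{pmatrix},\qquad
v=\begin{pmatrix}1\\-\mathbf 1/\rho\end{pmatrix}.
$$

If $w$ has at most $k$ nonzero entries, then $|\mathbf 1^Tw|\le\sqrt k\|w\|$. It follows that $B$, $C$, and $A_\alpha$ satisfy (i) with an absolute constant for $0\le\alpha\le\rho/\sqrt k$. Their squared spectral norms are at most $\rho+5$, so (ii) holds as well.

Since $B_0D_0^T=0$ and $B_0\mathbf 1=D_0\mathbf 1=0$, we have $B\operatorname{diag}(v)C^T=0$. The tensor with factors $A_\alpha,B,C$ is thus independent of $\alpha$. Compare $\alpha=0$ with $\alpha=\rho/\sqrt k$. The first terms differ by exactly $\rho/\sqrt k\le1$. The first term for $\alpha=0$ has unit norm and is orthogonal to all the other terms of the second decomposition. □

*Remark 3.* For $\alpha=1$, the columns remain bounded and the lower inequality in (i) still holds, but the first term moves by 1. Hence the one-sided condition used in [4] does not suffice for approximate recovery, even when $R/k$ is a large constant.

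### 6.2. Convergence to the exact terms

We now show that a bound on $\kappa$ removes the remaining indeterminacy.

*Proof of Theorem 2.2(b).* Write the estimates from part (a) as $\hat a_r\circ\hat b_r\circ\hat c_r$, with $\|\hat b_r\|=\|\hat c_r\|=1$. Rescale the true factors, without changing the terms, so that $\hat b_r^Tb_r=\hat c_r^Tc_r=1$. The scaling factors are bounded above and below in modulus. The rescaled triple $X_*=(A,B,C)$ has spectral norms $O(\sqrt\rho)$, and each of its columns is within $O(\epsilon)$ of its estimate.

Let $\mathbb D$ be the set of triples of factor matrices such that

- the same $2R$ linear normalizations hold,
- every column is within $C_2\epsilon$ of its estimate, and
- all three spectral norms are at most $C_2\sqrt\rho$.

This set is compact and convex. For a suitable $C_2$, depending only on $\tau$, it contains the ball of radius $\epsilon$ around $X_*$ in the affine space defined by the normalizations.

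Let $\mathcal F(X)$ be the tensor with factor matrices $X$. Let $J(X)$ be its derivative along this affine space, that is, in directions with $b_r'\perp\hat b_r$ and $c_r'\perp\hat c_r$. For such a direction at $X_*$, contracting (2.2) with $\hat b_r$ and $\hat c_r$ gives $a_r'$. Contracting with only one of these vectors then gives $a_rb_r'^T$ or $a_rc_r'^T$, after subtraction of the term in $a_r'$. Hence $\|a_r'\|+\|b_r'\|+\|c_r'\|\lesssim\|\mathcal D_r\|$, and so

$$
\sigma_{\min}(J(X_*))\gtrsim1/\kappa .
$$

For any matrices $P,Q$ with equally many columns, $\|P\odot Q\|_2\le\|P\|_2\max_r\|q_r\|$, and the same holds with their roles exchanged. Applying this to the three Khatri–Rao products in $J$ gives

$$
\|J(X)-J(X')\|_2\lesssim\epsilon\sqrt\rho\qquad(X,X'\in\mathbb D). \tag{6.1}
$$

Choose $X_0\in\mathbb D$ and put $J_0=J(X_0)$. Since $\kappa\epsilon\sqrt\rho\le1/C_0$, the map $J_0$ is injective and its pseudoinverse satisfies $\|J_0^\dagger\|_2\lesssim\kappa$. With $\Pi_{\mathbb D}$ the Euclidean projection onto $\mathbb D$, iterate

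$$
X_{j+1}=\Pi_{\mathbb D}\Big(X_j+J_0^\dagger\big(\mathcal T-\mathcal F(X_j)\big)\Big). \tag{6.2}
$$

Integrating (6.1) along the segment from $X_*$ to $X_j$ shows that

$$
\|\mathcal F(X_j)-\mathcal A-J_0(X_j-X_*)\|\lesssim\epsilon\sqrt\rho\,\|X_j-X_*\|.
$$

The projection is nonexpansive and fixes $X_*$. For large $C_0$ we conclude that

$$
\|X_{j+1}-X_*\|\le\tfrac12\|X_j-X_*\|+O(\kappa\|\mathcal E\|).
$$

The projection is a convex problem over a bounded set that contains a ball of radius $\epsilon\ge I^{-1/2}$. The ellipsoid method therefore finds a point of $\mathbb D$ within $\beta$ of it, in time polynomial in $I$ and $\log(1/\beta)$. It also supplies $X_0$. This approximation adds $\beta$ to the recursion. After $O(\log(2R/\beta))$ iterations,

$$
\|X_j-X_*\|\lesssim\kappa\|\mathcal E\|+\beta .
$$

All columns are bounded on $\mathbb D$, so the same estimate holds for the list of rank-1 terms. □

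With $\mathcal E=0$, the last argument shows that $X_*$ is the only point of $\mathbb D$ that represents $\mathcal A$. By part (a), any decomposition of $\mathcal A$ satisfying (i) and (ii) with the same parameters has $R$ terms and lies in $\mathbb D$ after reordering and rescaling. Under the assumptions of part (b), the decomposition is therefore unique within this class.

## 7. Conclusion

The simultaneous decomposition in [8] requires two factor matrices of full column rank. We have shown that, at a fixed level $\tau$ of conditioning, it is enough for every set of about $R^{6/7}$ columns of each of the three factors to be well conditioned. The terms can then be recovered in polynomial time with the best order of accuracy that this assumption permits for exact data. They can be recovered to any precision if the condition number is also moderate.

The result is theoretical, since the exponent of the running time is large and grows with $\tau$. We do not know whether it can be made independent of $\tau$. Nor do we know the best exponent in the bound $R\le ck^{7/6}$. By Theorem 6.1, recovery with small error is impossible in general once $R$ is of order $k^{3/2}$.

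## References

[1] A. Anandkumar, R. Ge, and M. Janzamin, *Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates*, arXiv:1402.5180, 2014.

[2] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx., 28 (2008), pp. 253–263.

[3] V. Bhargava, L. J. Schulman, and S. Sivan, *An algorithmic proof of Kruskal's tensor decomposition theorem*, in Proc. ICALP, 2026.

[4] A. Bhaskara, M. Charikar, and A. Vijayaraghavan, *Uniqueness of tensor decompositions with applications to polynomial identifiability*, in Proc. COLT, 2014; arXiv:1304.8087.

[5] P. Breiding and N. Vannieuwenhoven, *The condition number of join decompositions*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 287–309.

[6] E. J. Candès, J. Romberg, and T. Tao, *Stable signal recovery from incomplete and inaccurate measurements*, Comm. Pure Appl. Math., 59 (2006), pp. 1207–1223.

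[7] L. Chiantini and G. Ottaviani, *On generic identifiability of 3-tensors of small rank*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1018–1037.

[8] L. De Lathauwer, B. De Moor, and J. Vandewalle, *Computation of the canonical decomposition by means of a simultaneous generalized Schur decomposition*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 295–327.

[9] J. Ding, T. d'Orsi, C.-H. Liu, D. Steurer, and S. Tiegel, *Fast algorithm for overcomplete order-3 tensor decomposition*, in Proc. COLT, 2022.

[10] I. Domanov and L. De Lathauwer, *Canonical polyadic decomposition of third-order tensors: Reduction to generalized eigenvalue decomposition*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 636–660.

[11] S. B. Hopkins, T. Schramm, J. Shi, and D. Steurer, *Fast spectral algorithms from sum-of-squares proofs: Tensor decomposition and planted sparse vectors*, in Proc. STOC, 2016.

[12] P. Koiran, *An efficient uniqueness theorem for overcomplete tensor decomposition*, in Proc. SODA, 2025; arXiv:2404.07801.

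[13] P. K. Kothari, A. Moitra, and A. S. Wein, *Overcomplete tensor decomposition via Koszul–Young flattenings*, arXiv:2411.14344, 2024.

[14] J. B. Kruskal, *Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics*, Linear Algebra Appl., 18 (1977), pp. 95–138.

[15] S. E. Leurgans, R. T. Ross, and R. B. Abel, *A decomposition for three-way arrays*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1064–1083.

[16] B. Lovitz and F. Petrov, *A generalization of Kruskal's theorem on tensor decomposition*, Forum Math. Sigma, 11 (2023); arXiv:2103.15633.

[17] T. Ma, J. Shi, and D. Steurer, *Polynomial-time tensor decompositions with sum-of-squares*, in Proc. FOCS, 2016.

[18] T. Schramm and D. Steurer, *Fast and robust tensor decomposition with applications to dictionary learning*, in Proc. COLT, 2017.

[19] S. Sivan, *Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization*, arXiv:2609.13693, 2026.

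[20] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[21] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing: Theory and Applications, Cambridge University Press, 2012, pp. 210–268.
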